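# Learning the Exclusion Restriction from Unstructured Records: Sharp Identification with an Unknown Shadow Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI-generated measurements of text can correct for nonignorable nonresponse if they are shadow variables, that is, independent of response given the outcome and covariates. This requires the analyst to know which part of the text drives response. We determine what can be learned when a valid and relevant split of the text exists but is completely unknown. The answer depends on the distribution of a vector of predicted probabilities for observable events. On the singular part of this distribution, the missing-outcome law is point identified. On the absolutely continuous part, Manski's worst-case bounds are sharp, and a search over measurements can support any value between them. Randomizing the request for feedback moves a population from the second case to the first. With $M$ outcome levels, $J$ versions of the request, and $d$ unknown continuous traits driving response, the mean is generically point identified if and only if $d\le M(J-1)$. We also give a finite-sample confidence interval based on imperfect predictions, and a root-$n$ estimator that learns the shadow variable.

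**Keywords:** missing not at random; shadow variables; partial identification; exclusion restriction; large language models

## 1. Introduction

A service platform sees ratings only from customers who choose to give them, and that choice depends on the rating. The platform does keep a record of every interaction. Chen, Simchi-Levi, and Xiong (2026), henceforth CSX, show how to use these records. A language model extracts a measurement $F$ of the outcome $Y$ and a summary $X$ of whatever else drives the response indicator $R$. If $F\perp R\mid Y,X$, two linear programs give sharp bounds on $\mathbb E[Y]$.

The difficult step is the extraction. CSX posit that the record splits into a response-related part and an excluded part, and they advise on writing prompts that separate the two. Their experiments show that more informative prompts tend to violate exclusion more. Those experiments have access to the missing ratings, which an analyst does not. Their bounds and their sensitivity analysis thus rest on the analyst's judgment about a particular prompt.

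We ask whether the data can make the split instead. We assume that some valid split exists and that the excluded part is informative. Nothing else is known about it. The response-related part may be any measurable function of the record.

A binary outcome shows the idea. For each record $W$, plot the point
$$\big(\mathbb P(R=1,Y=1\mid W),\ \mathbb P(R=1,Y=2\mid W)\big).$$
Both coordinates can be learned from observed data. Customers with the same response behavior lie on a line whose intercepts are their two response probabilities. With a few behavioral types, the lines are visible and the response probabilities can be read off. If behavior varies continuously, the lines may sweep out a region, and a region can be cut into lines in many ways. We prove that having zero area is exactly what determines identification, and that the same holds in every dimension.

### 1.1. Main Contributions

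First, we find the sharp identification region when the shadow variable is unknown (Theorem 1). An observable Lebesgue decomposition divides the population in two. On one part, the full-data law is identified. On the other, the existence of a shadow variable adds nothing to the worst-case bounds. In the latter case, every value within those bounds is point identified by some measurement that fits the observed data perfectly (Corollary 1).

Second, we show how experimental design resolves the problem. Suppose the platform randomizes among $J$ versions of its feedback request. For analytic response models we give a necessary and sufficient rank condition for point identification. It generically reduces to $d\le M(J-1)$, where $d$ is the number of traits that drive response (Theorem 2). With five-point ratings, a single A/B test accommodates five unknown traits. The analyst specifies neither the traits nor a response model, and the test may have an arbitrarily small effect. We also give an observable condition that certifies exclusion under ordinary completeness (Proposition 1).

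Third, we show that these results survive approximation and sampling error. The bounds are narrow when the distribution of predictions is nearly singular (Proposition 2). Two linear programs over measures give a finite-sample confidence interval that shrinks to the mean whenever the mean is identified (Theorem 3). Under smoothness conditions, a debiased estimator gives root-$n$ inference from predictions with error $o(n^{-1/4})$ (Theorem 4).

### 1.2. Related Work

Identification with a known shadow variable is studied by d'Haultfoeuille (2010), Miao and Tchetgen Tchetgen (2016), and Li, Miao, and Tchetgen Tchetgen (2023). CSX drop the completeness condition. Bücker (2026) studies vanishing relevance and reports applications in which no usable shadow variable was available. Chen, Rambachan, and Tamer (2026) bound a prevalence from panels of prompts using external calibration.

The closest work searches for a shadow variable. Wang, Shao, and Fang (2021) and Chen, Shao, and Fang (2021) select among given covariates, under a parametric response model and a parametric outcome model respectively. Zhao, Wang, and Shao (2021) search over linear combinations under a semiparametric response model. Li et al. (2024) train a representation to satisfy a testable implication of exclusion. These papers give procedures and sufficient conditions. We leave the split and both models unrestricted and characterize the identified set, which to our knowledge has not been done.

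A randomized request is an instrument for response. Alone, it yields the bounds of Manski (2003). Point identification from an instrument usually requires a restriction on the form of the selection bias (Heckman 1979, Tchetgen Tchetgen and Wirth 2017). We use the instrument to locate the response-related part of the record. Auxiliary variables play a loosely analogous role in nonlinear independent component analysis (Hyvärinen, Sasaki, and Turner 2019).

Our key lemma adapts a known principle of geometric measure theory: a measure that decomposes along enough transversal directions is absolutely continuous (Alberti 1993, De Philippis and Rindler 2016). We prove a quantitative version by counting overlaps, in the manner of Córdoba (1977). The debiasing in Section 4.2 follows Chernozhukov et al. (2018).

Section 2 sets up the problem. Sections 3 and 4 treat identification and inference, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

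## 2. Problem Setup

Each unit has a record $W$ in a standard Borel space and an outcome $Y\in[M]=\{1,\dots,M\}$, with $M\ge2$. The record includes any covariates. It may be an embedding of a transcript or a vector of continuous AI-generated scores, none of which need be a valid shadow variable.

After the interaction, the unit receives version $Z\in[J]$ of a feedback request, which we call its arm. The arm is independent of $(W,Y)$, and $\mathbb P(Z=z)=e_z>0$. The setting of CSX is $J=1$. We observe i.i.d. copies of $O=(W,Z,R,RY)$, and the target is $\theta=\mathbb E[Y]$.

Given the law of $W$, the full-data law is determined by
$$p_y(W)=\mathbb P(Y=y\mid W),\qquad \pi_{zy}(W)=\mathbb P(R=1\mid W,Y=y,Z=z).$$
We assume throughout that these are positive, and we usually suppress the argument $W$. We call $p$ the *outcome posterior* and $\pi$ the *response profile*. Let $\Delta$ be the probability simplex in $\mathbb R^M$ and $U$ the uniform law on it. With $m(p)=\sum_y y\,p_y$, we have $\theta=\mathbb E[m(p)]$.

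The observed law determines, and is determined by, the law of $W$ and the function
$$v_{zy}=\mathbb P(Z=z,R=1,Y=y\mid W)=e_z\pi_{zy}p_y. \tag{1}$$
We write $v$ in the equivalent form $(\ell,\alpha)$, where
$$\alpha_y=\sum_z v_{zy}=\mathbb P(R=1,Y=y\mid W),\qquad \ell_{zy}=\frac{v_{zy}}{\alpha_y}=\mathbb P(Z=z\mid W,Y=y,R=1).$$
We call $\ell$ the *lift*, because it measures the relative effectiveness of the arms. It lies in a product $\mathcal S$ of $M$ simplices, of total dimension $d_0=M(J-1)$. When $J=1$ it is constant.

Define the inverse response weights $\gamma_y=1/\sum_z e_z\pi_{zy}$. Then $\ell_{zy}=e_z\pi_{zy}\gamma_y$, so the lift is a function of the response profile alone. The profile $\pi$ is in one-to-one correspondence with $(\ell,\gamma)$. With $\odot$ denoting the coordinatewise product,
$$p=\gamma\odot\alpha,\qquad \gamma^\top\alpha=1,\qquad \gamma_y\ge c_y(\ell):=\max_z \ell_{zy}/e_z. \tag{2}$$
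The last inequality restates $\pi_{zy}\le1$. The only unidentified object is $\gamma$.

### 2.1. Sharp Bounds without a Shadow Variable

Every measurable $\gamma(W)$ satisfying the last two conditions in (2) defines a full-data law that reproduces the observed law. The mass $b=1-c(\ell)^\top\alpha$ can therefore be assigned to any outcome level. Put
$$m_-=\sum_y y\,c_y(\ell)\alpha_y+b,\qquad m_+=\sum_y y\,c_y(\ell)\alpha_y+Mb.$$
The sharp region without further assumptions is $[\mathbb E\,m_-,\mathbb E\,m_+]$, as in Manski (2003). For $J=1$ it equals $\mathbb E[RY]+\mathbb P(R=0)\cdot[1,M]$.

## 3. Partial Identification with an Unknown Shadow Variable

**Assumption 1 (Unknown Shadow Variable).** *There exists a measurable summary $X=x(W)$, not known to the analyst, such that*

*(i) $W\perp R\mid Y,X,Z$, and*

*(ii) given $X$, the posterior $p(W)$ has a density with respect to $U$.*

For $J=1$, part (i) follows from the decomposition of the record posited by CSX. It has no content alone, since $X=W$ satisfies it. A relevance condition is therefore indispensable when $X$ is unknown. Part (ii) says that records still vary freely in what they reveal about the outcome once response behavior is held fixed. It is stronger than completeness. This strengthens our negative results, and Section 3.3 relaxes it for the main positive cases.

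Assumption 1 has an equivalent form that does not mention $X$:
$$\text{given }\pi(W),\text{ the posterior }p(W)\text{ has a density with respect to }U. \tag{3}$$
Indeed, (i) makes $\pi$ a function of $X$, and a mixture of laws with densities has a density. Conversely, under (3) one can take $X=\pi(W)$.

### 3.1. Identification Interval

Let $\nu$ be the law of $\ell$, and let $\mathrm{Leb}$ be Lebesgue measure on $\mathbb R^M$. By the Lebesgue decomposition, there is a Borel set $N$ with $(\nu\otimes\mathrm{Leb})(N)=0$ outside of which the law of $(\ell,\alpha)$ is absolutely continuous with respect to $\nu\otimes\mathrm{Leb}$.

Call a record *thin* if $(\ell,\alpha)\in N$ and *thick* otherwise. Thin records make up the singular part of the law of $\alpha$ given $\ell$. Up to null sets, this classification depends only on the observed law.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) On thin records, $p(W)$ and $\pi(W)$ are point identified.*

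*(b) The sharp identification region for $\theta$ is*
$$\Theta=\Big[\mathbb E\{m(p)\mathbf 1_{\rm thin}+m_-\mathbf 1_{\rm thick}\},\ \ \mathbb E\{m(p)\mathbf 1_{\rm thin}+m_+\mathbf 1_{\rm thick}\}\Big].$$
*Its width is $(M-1)\,\mathbb E[b\,\mathbf 1_{\rm thick}]$.*

*(c) The mean is point identified if and only if the conditional law of $\alpha$ given $\ell$ is almost surely singular with respect to Lebesgue measure.*

On thin records, not knowing the shadow variable costs nothing in identification. On thick records, knowing that one exists gains nothing. Part (a) places no restriction on the set of response types. That set may be uncountable, so that no single hyperplane $\{\gamma^\top\alpha=1\}$ carries positive probability.

The thick case limits what can be achieved by searching over prompts.

**Corollary 1.** *Let $J=1$, and suppose $\alpha(W)$ has a Lebesgue density. For every $t$ in Manski's interval, there are a summary $X_t$ of $W$ and a randomized $M$-category measurement $F_t$ of $W$ with two properties. The observed law is exactly compatible with $F_t\perp R\mid Y,X_t$, and the linear programs of CSX applied to $(F_t,X_t)$ return the single point $t$.*

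Thus a narrow interval and a perfect fit do not validate a measurement when the measurement and covariates were chosen freely.

### 3.2. How Many Arms Are Needed

Suppose response is driven by $d$ continuous traits. The analyst need not know $d$, the traits, or how they act.

**Theorem 2.** *Suppose Assumption 1 holds, $X$ has a density on a connected open set $\mathcal X\subseteq\mathbb R^d$, and $\pi=\Pi(X)$ for a real-analytic map $\Pi:\mathcal X\to(0,1)^{JM}$. Let $k$ and $k_0$ be the maximal ranks of the Jacobians of $x\mapsto\Pi(x)$ and $x\mapsto\ell(\Pi(x))$, so that $k_0\le k$.*

*(a) If $k_0=k$, the full-data law is point identified.*

*(b) If $k_0<k$, then $\Theta=[\mathbb E\,m_-,\mathbb E\,m_+]$, and this interval has positive length.*

*(c) Fix $x_0\in\mathcal X$, and replace $\Pi$ by $\Pi_B$, where $\operatorname{logit}\Pi_B(x)=\operatorname{logit}\Pi(x)+B(x-x_0)$. For Lebesgue-almost every matrix $B$, the mean is point identified if and only if*
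$$d\le M(J-1).$$

Without randomization, a single continuous trait that affects response returns us to Manski's bounds. Each additional arm accommodates $M$ more traits. The size of the arms' effects does not enter the condition, although it affects precision.

### 3.3. Weaker Relevance and Verifiable Exclusion

Assumption 1(ii) can be replaced by either of two weaker conditions.

- **(G)** Given $X$, the law of $p$ gives no mass to $\{a^\top p=0\}$ for any $a\neq0$.
- **(C)** The matrix $\mathbb E[pp^\top\mid X]$ is almost surely nonsingular.

Condition (C) is classical completeness, and (G) implies it. Condition (G) holds, for instance, when $p$ follows an ordered probit model whose scalar index has a density given $X$.

**Proposition 1.** *Suppose Assumption 1(i) holds.*

*(a) Assume (C). If some measurable $g$ satisfies*
$$g(\ell)^\top\alpha=1\quad\text{almost surely}, \tag{4}$$
*then $\gamma=g(\ell)$. The full-data law is identified, and $W\perp R\mid Y,\ell(W)$.*

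*(b) Assume (G). If there are measurable $g_1,g_2,\dots$ such that almost surely $g_j(\ell)^\top\alpha=1$ for some $j$, then the full-data law is identified. In particular, Theorem 2(a) holds with (G) in place of Assumption 1(ii).*

Equation (4) involves only the observed law. When it holds, every measurement of the record is a valid shadow variable given the covariate $\ell(W)$. Part (b) shows that countably many unknown customer types can be handled with no randomization.

### 3.4. Sensitivity Analysis

Exact singularity is an idealization, so we next quantify departures from it.

A *completion* is a law $\Lambda$ for $(\pi,p)$ under which $p$ has a density given $\pi$ and the vector $v$ in (1) has its observed law. It is *$\kappa$-regular* if that density is at most $\kappa$. Write $\theta(\Lambda)=\mathbb E_\Lambda[m(p)]$, and let $\Theta_\kappa$ be the set of values of $\theta(\Lambda)$ over $\kappa$-regular completions. Regularity is the linear constraint
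$$\Lambda\le\kappa\,\Lambda_\pi\otimes U, \tag{5}$$
where $\Lambda_\pi$ is the marginal law of $\pi$. Hence $\Theta_\kappa$ is an interval whose endpoints solve linear programs over measures.

On thick records, let $f$ be the conditional density of $\log\alpha$ given $\ell$, evaluated at the record. On thin records, set $f=\infty$.

**Proposition 2.** *If Assumption 1 holds with density at most $\kappa$, then $\theta\in\Theta_\kappa\subseteq\Theta$. Moreover, for every $\tau>0$,*
$$\operatorname{length}(\Theta_\kappa)\le(M-1)\Big\{\frac{M\kappa^2}{\tau}+\mathbb E\big[b\,\mathbf 1\{f<\tau\}\big]\Big\}.$$

If the predictions fill a layer of thickness $\varepsilon$, so that $f$ is of order $1/\varepsilon$, the length is $O(\varepsilon)$.

### 3.5. Practical Guidance

The results suggest a different task for the AI model. Rather than prompting it for an excluded measurement, one trains it to predict the observable vector
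$$V=\big(\mathbf 1\{Z=z,R=1,Y=y\}\big)_{z,y},$$
whose conditional mean is $v$. This requires no missing labels, and the model may use persona information freely. The platform should also randomize its feedback request, choosing versions whose relative appeal differs across customers. This variation is what raises the rank $k_0$.

## 4. Estimation and Inference in Finite Samples

Let $\hat v$ be a predictor with values in $[0,1]^{JM}$, built independently of the sample $O_1,\dots,O_n$. We treat it as fixed and allow it to depend on $n$.

**Assumption 2.** $\mathbb E\|\hat v(W)-v(W)\|_1^2\le\delta_n^2$.

### 4.1. A Finite-Sample Confidence Interval

Let $d_W$ be the Wasserstein-1 distance for the norm $\|\cdot\|_1$, and fix $\eta\in(0,1/2)$. For any law on $[0,1]^{JM}$, the expected distance to its empirical law is at most $Cn^{-1/(JM)}\log(1+n)$, where $C$ depends only on $JM$ (Fournier and Guillin 2015, Theorem 1). Let $\omega_n$ be this bound divided by $\eta$.

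Let $\hat\mu_n$ be the empirical law of the $\hat v(W_i)$. Let $\mathcal L_\kappa$ be the set of laws on $[0,1]^{JM}\times\Delta$ that satisfy (5), and let $\mu_\Lambda$ be the law of $v$ under $\Lambda$. Define
$$\widehat{\rm CI}=\big\{\theta(\Lambda):\Lambda\in\mathcal L_\kappa,\ d_W(\mu_\Lambda,\hat\mu_n)\le\delta_n+\omega_n\big\}.$$
Its endpoints solve linear programs in $\Lambda$ and a transport plan.

**Theorem 3.** *Suppose Assumption 1 holds with density at most $\kappa$, and Assumption 2 holds. Statements (a)–(c) hold on an event of probability at least $1-\eta$.*

*(a) $\widehat{\rm CI}$ contains $\Theta_\kappa$, and hence $\theta$.*

*(b) The Hausdorff distance between $\widehat{\rm CI}$ and $\Theta_\kappa$ is bounded by a deterministic quantity that tends to zero with $\delta_n+\omega_n$. In particular, the interval shrinks to $\theta$ whenever $\theta$ is point identified.*

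*(c) Suppose (4) holds for a Lipschitz function $g$ on $\mathcal S$, and $\min_y\alpha_y\ge a_0>0$. Then the length of $\widehat{\rm CI}$ is at most $C\kappa(\delta_n+\omega_n)$, where $C$ depends only on $M$, $g$, and $a_0$.*

*The dependence on $\delta_n$ cannot be improved:*

*(d) Let $\kappa\ge2$. There are a predictor $\hat v$, a law satisfying the conditions of (c), and a constant $c_M>0$ with the following property. For every $n$ and $\delta_n\le c_M$, any interval with coverage $1-\eta$ under the assumptions of this theorem has length at least $c_M\delta_n$ with probability at least $1-2\eta$ under that law.*

### 4.2. Root-$n$ Inference

The interval above does not presume that (4) holds. If (4) is maintained, the first-order effect of prediction error can be removed.

Let $D=\operatorname{diag}(1,\dots,M)$. Let $\mathcal G$ be a ball of functions $\mathcal S\to\mathbb R^M$ in the Hölder space of order $s>\max\{2,1+d_0/2\}$. Let $\mathcal G_+$ consist of its members whose coordinates are all at least one.

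**Assumption 3.** *(i) $\gamma=g_0(\ell)$ for some $g_0\in\mathcal G_+$. (ii) Some $h_0\in\mathcal G$ satisfies $\mathbb E[\alpha\alpha^\top\mid\ell]\,h_0(\ell)=\mathbb E[D\alpha\mid\ell]$. (iii) All of $v_{zy}$, $\hat v_{zy}$, and $\mathbb P(R=0\mid W)$ are at least $a_0>0$.*

Under completeness the equation in (ii) has a solution, so (ii) is a smoothness condition. The score $F=h_0(\ell)^\top\alpha$ satisfies $\mathbb E[F\mid Y,\ell,R=1]=Y$. It is a learned shadow variable, and it plays the role of the representer in Li, Miao, and Tchetgen Tchetgen (2023).

For a smooth function $\phi$ of $v=(\ell,\alpha)$, define the corrected score
$$\psi_\phi(O)=\phi(\hat v(W))+\nabla\phi(\hat v(W))^\top\{V-\hat v(W)\},$$
where the gradient is taken in the coordinates $v_{zy}$. We use three such functions, with $g$ and $h$ evaluated at $\ell$:
$$\phi^{1}_g=(1-g^\top\alpha)^2,\qquad \phi^{2}_h=(h^\top\alpha)^2-2h^\top D\alpha,\qquad \phi_{g,h}=g^\top D\alpha+h^\top\alpha\,(1-g^\top\alpha).$$

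Split the sample into halves. On the first half, let $\hat g$ minimize the average of $\phi_g^1(\hat v)$ over $\mathcal G_+$, and let $\hat h$ minimize the average of $\psi_{\phi_h^2}$ over $\mathcal G$. On the second half, let $\hat\theta$ and $\hat\sigma$ be the mean and standard deviation of $\psi_{\phi_{\hat g,\hat h}}$.

**Theorem 4.** *Under Assumptions 2 and 3 with $\delta_n=o(n^{-1/4})$, we have $\hat\sigma=O_p(1)$ and*
$$\sqrt{n/2}\,(\hat\theta-\theta)/\hat\sigma\to_d\mathcal N(0,1).$$

## 5. Examples

**Neither ingredient suffices alone.** Let $M=2$. Let $p_2$ be uniform on $(0,1)$, and let the trait $X$ be independent of $p$ and uniform on $(0.1,0.3)$. Under the standard request, $\pi_{1y}=yX$. A reminder converts a tenth of the nonrespondents, so $\pi_{2y}=0.1+0.9\pi_{1y}$. The analyst knows none of these forms. Section 2.1 and Theorem 2 give the following sharp regions.

| | Without Assumption 1 | With Assumption 1 |
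|---|---|---|
| Standard request only | $[1.20,\,1.90]$ | $[1.20,\,1.90]$ |
| Randomized reminder | $[1.23,\,1.86]$ | $\{1.50\}$ |

**Latent personas and noisy records.** The record need not reveal the source of heterogeneity exactly. Let $S\in[L]$ be an unobserved persona, with $Z\perp(W,Y,S)$ and $W\perp R\mid Y,Z,S$. Suppose each $J\times L$ matrix
$$H_y=\big[\mathbb P(R=1\mid Z=z,Y=y,S=j)\big]_{z,j}$$
has rank $L$, and choose $u_y\in\mathbb R^J$ with $u_y^\top H_y=\mathbf 1^\top$.

The vector $(\pi_{zy}(W))_z$ is a convex combination of the columns of $H_y$, so $\sum_z u_{yz}\pi_{zy}=1$. Therefore $\gamma_y=\sum_z u_{yz}\ell_{zy}/e_z$, and (4) holds with a linear $g$. Proposition 1(a) identifies the mean if (C) holds with $X=\pi(W)$. Equation (4) continues to hold when $W$ is replaced by any summary of it. The vector $u_y$ is analogous to a bridge function in proximal inference (Miao, Geng, and Tchetgen Tchetgen 2018).

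## 6. Conclusion

An unknown shadow variable identifies the mean exactly when an observable distribution of predicted probabilities is singular. Where that distribution has a density, the worst-case bounds remain sharp. With analytic response behavior and continuous heterogeneity, observational records fall in the second case. Randomizing the feedback request over enough arms generically moves them to the first.

The approach requires accurate predictions of observable events and records with continuous variation. The interval in Theorem 3 takes bounds on the density and on the prediction error as inputs, and we do not claim that its sampling term $\omega_n$ is optimal. We have not evaluated the procedures on data.

## Appendix A. Proofs for Identification Results

### A.1. Two Lemmas

**Lemma 1.** *For $a\in\mathbb R^M\setminus\{0\}$ and $\varepsilon>0$,*
$$U(|a^\top p|\le\varepsilon)\le4(M-1)\varepsilon/\|a\|_\infty.$$
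*If $p$ has density at most $\kappa$ with respect to $U$, then $\mathbb E|a^\top p|\ge\|a\|_\infty/(16M\kappa)$.*

*Proof.* Suppose first that $\max_ya_y-\min_ya_y\le\|a\|_\infty/2$. Then $|a^\top p|\ge\|a\|_\infty/2$ on $\Delta$, so either the event is empty or the stated bound exceeds one.

Otherwise, pick $i,j$ with $a_i-a_j>\|a\|_\infty/2$. Parametrize $\Delta$ by the coordinates other than $p_j$, in which $U$ has density $(M-1)!$. Given the $M-2$ coordinates other than $p_i$ and $p_j$, the event confines $p_i$ to an interval of length at most $4\varepsilon/\|a\|_\infty$. Those $M-2$ coordinates range over a set of volume $1/(M-2)!$. This proves the first claim.

For the second, take $\varepsilon=\|a\|_\infty/(8M\kappa)$. Then $\mathbb P(|a^\top p|>\varepsilon)\ge1/2$. ∎

We use the Besicovitch differentiation theorem for cubes (Federer 1969, §§2.8–2.9). Let $Q_r(t)$ be the closed cube with center $t$ and side $2r$. If $\rho$ and $\sigma$ are Radon measures on $\mathbb R^M$, then for $\rho$-almost every $t$ the ratio $\sigma(Q_r(t))/\rho(Q_r(t))$ converges as $r\downarrow0$. The limit is the density of the $\rho$-absolutely continuous part of $\sigma$. This has two consequences, both holding $\rho$-almost everywhere.

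- The $\rho$-average of a bounded measurable function over $Q_r(t)$ converges to its value at $t$.
- The ratio $\rho(Q_r(t))/(2r)^M$ converges to the Lebesgue density on the absolutely continuous part of $\rho$, and to infinity on its singular part.

**Lemma 2.** *Let $\Lambda$ and $\Lambda'$ be completions, and put $\bar p(v)=\mathbb E_{\Lambda'}[p\mid v]$.*

*(a) Under $\Lambda$, we have $p=\bar p(v)$ almost surely on $\{(\ell,\alpha)\in N\}$.*

*(b) If both completions are $\kappa$-regular, then $\mathbb E_\Lambda\big[f\,\|p-\bar p(v)\|_1\big]\le2M\kappa^2$, with the convention $\infty\cdot0=0$.*

*Proof.* Both completions give $\ell$ the law $\nu$. We argue conditionally on $\ell$, for $\nu$-almost every value. Draw $(\gamma,p)$ from $\Lambda$ and $(\gamma',p')$ from $\Lambda'$, independently given $\ell$. Let $\alpha_y=p_y/\gamma_y$ and $\alpha'_y=p'_y/\gamma'_y$. The vectors $T=\log\alpha$ and $T'=\log\alpha'$ have the same law $\rho$.

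Let $q$ and $q'$ be the conditional densities of $p$ given $\gamma$ and of $p'$ given $\gamma'$. For $K\ge1$ and $r>0$, define the events
$$G=\{q(p\mid\gamma)\le K\},\qquad G'=\{q'(p'\mid\gamma')\le K\},\qquad C_r=\{T'\in Q_r(T)\}.$$
Put $\varepsilon=e^r-1$, $a_y=\gamma_y/\gamma'_y-1$, and $u=\gamma\odot\alpha'=(\mathbf 1+a)\odot p'$.

*Step 1: consequences of $C_r$.* On $C_r$ we have $e^{-r}p_y\le u_y\le e^rp_y$ for all $y$, so $\|u-p\|_1\le\varepsilon$. Since $\sum_yu_y=1+a^\top p'$ and $\|u-p'\|_1\le\|a\|_\infty$, it follows that
$$|a^\top p'|\le\varepsilon,\qquad \|p-p'\|_1\le\varepsilon+\|a\|_\infty. \tag{6}$$

*Step 2: an upper bound.* Fix $(\gamma,\gamma',p')$, which fixes $u$. The event $C_r$ is impossible unless $|a^\top p'|\le\varepsilon$, in which case $\sum_yu_y\le e^r$. It confines $p$ to $\prod_y[e^{-r}u_y,e^ru_y]$. By the inequality of arithmetic and geometric means, this box has $U$-measure at most
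$$(M-1)!\,(e^r-e^{-r})^{M-1}\prod_{y<M}u_y\le(e^{2r}-1)^{M-1}.$$
Hence
$$\mathbb P(G\cap C_r\mid\gamma,\gamma',p')\le K(e^{2r}-1)^{M-1}\,\mathbf 1\{|a^\top p'|\le\varepsilon\}.$$
Now fix only $(\gamma,\gamma')$, which fixes $a$. Lemma 1 gives
$$\mathbb P\big(G',\ |a^\top p'|\le\varepsilon\mid\gamma,\gamma'\big)\le\min\{1,\ 4(M-1)K\varepsilon/\|a\|_\infty\}.$$
The product of this minimum and $\varepsilon+\|a\|_\infty$ is at most $4MK\varepsilon$. Together with (6), this yields
$$\mathbb E\big[\|p-p'\|_1\mathbf 1_G\mathbf 1_{G'}\mathbf 1_{C_r}\big]\le4MK^2(e^r-1)(e^{2r}-1)^{M-1}. \tag{7}$$

*Step 3: differentiation.* Let $\chi_K(t)=\mathbb P(G'\mid T'=t)$ and $\bar p_K(t)=\mathbb E[p'\mathbf 1_{G'}\mid T'=t]$. Condition on $(\gamma,p)$ and apply the triangle inequality. The left side of (7) is then at least
$$\mathbb E\Big[\mathbf 1_G\,\Big\|\int_{Q_r(T)}\{p\,\chi_K(t)-\bar p_K(t)\}\,\rho(dt)\Big\|_1\Big].$$
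Divide by $(2r)^M$ and let $r\downarrow0$. The differentiation theorem and Fatou's lemma give
$$\mathbb E\big[\mathbf 1_G\,f\,\|p\,\chi_K(T)-\bar p_K(T)\|_1\big]\le2MK^2. \tag{8}$$

For (b), take $K=\kappa$. Then $G$ and $G'$ have probability one, and integrating (8) over $\ell$ gives the claim.

For (a), recall that $f=\infty$ on $N$. So (8) forces $p\,\chi_K(T)=\bar p_K(T)$ almost surely on $G\cap\{(\ell,\alpha)\in N\}$. As $K\to\infty$ through the integers, $\mathbf 1_G\to1$, $\chi_K\to1$, and $\bar p_K\to\bar p$ almost surely. ∎

### A.2. Proof of Theorem 1

*Part (a).* Take two full-data laws that satisfy Assumption 1 and share the observed law. Let $p(W)$ and $p'(W)$ be their posteriors. By (3), they induce completions $\Lambda$ and $\Lambda'$. Apply Lemma 2(a) to the pairs $(\Lambda,\Lambda')$ and $(\Lambda',\Lambda')$. On thin records this gives $p(W)=\bar p(v(W))=p'(W)$ almost surely. Equation (1) then identifies $\pi$ there.

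*Part (b).* By (2), $m_-\le m(p)\le m_+$. With part (a), this shows that every compatible mean lies in $\Theta$. It remains to attain every point of $\Theta$.

For each $\ell$, the set $\{\alpha:b=0\}$ is a hyperplane. Hence $b>0$ almost surely on thick records. For $j\in\{1,M\}$, define on those records
$$\gamma^{(j)}_y=c_y(\ell)\quad(y\ne j),\qquad \gamma^{(j)}_j=c_j(\ell)+b/\alpha_j.$$
These weights satisfy (2). The posterior $p^{(j)}=\gamma^{(j)}\odot\alpha$ has mean $m_-$ for $j=1$ and $m_+$ for $j=M$.

For fixed $\ell$, consider the map $\alpha\mapsto\big(\gamma_j^{(j)},(p_y^{(j)})_{y\neq j}\big)$ on $\{\alpha>0:b>0\}$. It is a diffeomorphism onto its image, with inverse
$$\alpha_y=p^{(j)}_y/c_y\quad(y\neq j),\qquad \alpha_j=\Big(1-\sum_{y\ne j}p^{(j)}_y\Big)\Big/\gamma^{(j)}_j.$$
So on thick records, the law of $(\ell,\gamma_j^{(j)},p^{(j)})$ is absolutely continuous with respect to $\nu\otimes\mathrm{Leb}_1\otimes U$, where $\mathrm{Leb}_1$ is Lebesgue measure on $\mathbb R$. The associated profile $\pi^{(j)}$ is a function of $(\ell,\gamma_j^{(j)})$. Replace $\mathrm{Leb}_1$ by an equivalent probability measure and push forward. The law of $(\pi^{(j)},p^{(j)})$ on thick records is then absolutely continuous with respect to $\lambda_j\otimes U$, for some finite measure $\lambda_j$.

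For $t\in[0,1]$, define weights as follows:

- on thin records, use the true $\gamma$;
- on thick records with $\alpha_1\le t$, use $\gamma^{(M)}$;
- on the remaining records, use $\gamma^{(1)}$.

The resulting full-data law reproduces the observed law. Let $\lambda_0$ be the true law of $\pi$. The new law of $(\pi,p)$ is absolutely continuous with respect to the product measure $(\lambda_0+\lambda_1+\lambda_M)\otimes U$. Thus $p$ has a density given $\pi$, and Assumption 1 holds by (3).

The mean of this law is the lower endpoint of $\Theta$ plus $(M-1)\mathbb E[b\,\mathbf 1_{\rm thick}\mathbf 1\{\alpha_1\le t\}]$. This is continuous in $t$, because $\alpha_1$ has no atoms on thick records. It therefore takes every value in $\Theta$.

*Part (c).* Since $b>0$ almost surely on thick records, the width is zero exactly when thick records have probability zero. ∎

### A.3. Proof of Corollary 1

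Almost every record is thick. The construction in A.2 then uses only the observed law, and it gives a compatible law $(\pi^t,p^t)$ that satisfies (3) and has mean $t$.

Set $X_t=\pi^t(W)$, and draw $F_t$ from $p^t(W)$ using independent randomness. Under the constructed law, $F_t\perp R\mid Y,X_t$. The constraint matrix of CSX has entries
$$\mathbb P(R=1,F_t=i,Y=y\mid X_t)=\mathbb E[p_i^tp_y^t\mid X_t]\,\pi_y^t.$$
It is nonsingular because $p^t$ has a density given $X_t$. The programs therefore have a unique feasible point, namely the response odds of the constructed law, and they return $t$. Their coefficients depend only on the observed law. ∎

### A.4. Proof of Theorem 2

Write $L(x)=\ell(\Pi(x))$ and $\gamma(x)=\gamma(\Pi(x))$. A nonzero analytic function on $\mathcal X$ has a Lebesgue-null zero set. Hence both Jacobians have maximal rank on an open set of full measure.

By the constant rank theorem, each point of that set has a cubical chart $x=(x',x'')$, with $x'\in\mathbb R^{k_0}$, in which $L(x)=\iota(x')$ for an embedding $\iota$. Countably many charts cover the set, even if we first shrink them. Also $\ker\partial\Pi\subseteq\ker\partial L$, where $\partial$ denotes the Jacobian.

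*Part (a).* If $k_0=k$, the two kernels coincide, so $\Pi$ does not depend on $x''$. On the $j$th chart we thus have $\gamma=g_j(\ell)$, where $g_j=\gamma\circ\iota^{-1}$ on the image of $\iota$ and $g_j=\mathbf 1$ elsewhere. Almost surely,
$$(\ell,\alpha)\in\bigcup_j\{g_j(\ell)^\top\alpha=1\}. \tag{9}$$
This set is $\nu\otimes\mathrm{Leb}$-null. So almost every record is thin, and Theorem 1(a) applies.

*Part (b).* If $k_0<k$, some coordinate of $x''$, say $x_d$, moves $\Pi$ while fixing $\ell$. After shrinking the chart, $\partial_d\gamma\neq0$ throughout it.

Fix $x_1,\dots,x_{d-1}$, which fixes $\ell$. Consider the map $(x_d,p)\mapsto\alpha=(p_y/\gamma_y(x))_y$ between $M$-dimensional manifolds. Suppose a tangent vector $(\dot x_d,\dot p)$ is mapped to zero. Differentiating $p=\gamma\odot\alpha$ gives $\dot p_y=p_y(\partial_d\log\gamma_y)\dot x_d$. Because $\sum_y\dot p_y=0$, the derivative is nonsingular unless $\sum_yp_y\,\partial_d\log\gamma_y=0$. That condition defines a $U$-null set of $p$. The map is therefore a local diffeomorphism almost everywhere, and preimages of Lebesgue-null sets are null.

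After deleting a $\nu$-null set of lifts from $N$, we may assume that every $\ell$-section of $N$ is Lebesgue-null. By Fubini's theorem, $\{(x,p):(\ell,\alpha)\in N\}$ is null in each chart. The pair $(X,p)$ has a joint density, so almost every record is thick. Theorem 1(b) and (c) give the claim.

*Part (c).* The value $\Pi_B(x_0)$ does not depend on $B$. The Jacobian of $\operatorname{logit}\Pi_B$ at $x_0$ is a fixed matrix plus $B$. The map from $\operatorname{logit}\pi$ to $\ell$ has rank $d_0$, because $\pi\mapsto(\ell,\gamma)$ is a diffeomorphism onto its image. Hence, for almost every $B$,
$$k=\min\{d,JM\},\qquad k_0=\min\{d,d_0\}.$$
Since $d_0<JM$, these are equal exactly when $d\le d_0$. ∎

### A.5. Proof of Proposition 1

For a measurable $g$, put $a_y=g_y(\ell)/\gamma_y-1$. By Assumption 1(i), $a$ is a function of $X$. Moreover, $g(\ell)^\top\alpha-1=a^\top p$.

In part (a), $a^\top p=0$ almost surely, so $a^\top\mathbb E[pp^\top\mid X]\,a=0$. Condition (C) gives $a=0$. Thus $\mathbb P(R=1\mid W,Y=y)=1/g_y(\ell)$, which implies the stated independence.

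In part (b), let $a^j$ be the vector associated with $g_j$. Condition (G) gives $\mathbb P\big(a^j\ne0,\ (a^j)^\top p=0\big)=0$ for each $j$. So almost surely $\gamma=g_j(\ell)$ for every $j$ with $g_j(\ell)^\top\alpha=1$. This determines $\gamma$ from the observed law. The final claim follows because the derivation of (9) did not use Assumption 1(ii). ∎

### A.6. Proof of Proposition 2

The true law of $(\pi,p)$ is a $\kappa$-regular completion, so $\theta\in\Theta_\kappa$. By Lemma 2(a), every completion assigns the same posterior to thin values of $v$. With (2), this gives $\Theta_\kappa\subseteq\Theta$.

For $\kappa$-regular completions $\Lambda$ and $\Lambda'$, we have $\theta(\Lambda)-\theta(\Lambda')=\mathbb E_\Lambda[m(p)-m(\bar p(v))]$. Both $m(p)$ and $m(\bar p)$ lie in $[m_-,m_+]$, so
$$|m(p)-m(\bar p)|\le(M-1)\min\{b,\ \|p-\bar p\|_1/2\}.$$
Use the first bound on $\{f<\tau\}$. On $\{f\ge\tau\}$, Lemma 2(b) gives $\mathbb E_\Lambda[\|p-\bar p\|_1\mathbf 1\{f\ge\tau\}]\le2M\kappa^2/\tau$. ∎

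## Appendix B. Proofs for Estimation and Inference Results

### B.1. Proof of Theorem 3

Let $\mu$ be the law of $v(W)$, and put $\varepsilon_n=\delta_n+\omega_n$. Assumption 2 and Markov's inequality give $d_W(\mu,\hat\mu_n)\le\varepsilon_n$ with probability at least $1-\eta$. For parts (a)–(c) we work on this event. Every feasible $\Lambda$ then satisfies $d_W(\mu_\Lambda,\mu)\le2\varepsilon_n$.

*Part (a).* Every $\kappa$-regular completion has $\mu_\Lambda=\mu$ and is therefore feasible.

*Part (b).* Constraint (5) says that $\int\varphi\,d\Lambda\le\kappa\iint\varphi\,dU\,d\Lambda_\pi$ for every continuous $\varphi\ge0$. Hence $\mathcal L_\kappa$ is weakly closed, and so weakly compact.

Suppose $\Lambda_j\in\mathcal L_\kappa$ and $d_W(\mu_{\Lambda_j},\mu)\to0$. Any limit point $\Lambda$ has $\mu_\Lambda=\mu$, so it is a $\kappa$-regular completion. Since $\theta(\cdot)$ is weakly continuous,
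$$\sup\big\{\operatorname{dist}(\theta(\Lambda),\Theta_\kappa):\Lambda\in\mathcal L_\kappa,\ d_W(\mu_\Lambda,\mu)\le2\varepsilon\big\}\to0\quad\text{as }\varepsilon\downarrow0.$$
Together with (a), this proves the claim.

*Part (c).* By Proposition 1(a), the true posterior is $p=g(\ell)\odot\alpha$. Let $\Lambda$ be feasible. Couple $(\pi',p')\sim\Lambda$ with $v\sim\mu$ so that $\mathbb E\|v'-v\|_1\le2\varepsilon_n$, where $v'$ is given by (1).

Put $\bar\pi'_y=\sum_ze_z\pi'_{zy}$, $\alpha'_y=\bar\pi'_yp'_y$, and $\ell'_{zy}=e_z\pi'_{zy}/\bar\pi'_y$. If $\bar\pi'_y=0$, set $\ell'_{zy}=e_z$. In all cases $v'_{zy}=\ell'_{zy}\alpha'_y$, so
$$\|\alpha'-\alpha\|_1\le\|v'-v\|_1,\qquad a_0\|\ell'-\ell\|_1\le2\|v'-v\|_1.$$
Since $g$ is bounded and Lipschitz, $\mathbb E\|g(\ell')\odot\alpha'-p\|_1\le C\varepsilon_n$.

Write $g(\ell')\odot\alpha'=(\mathbf 1+a)\odot p'$, where $a_y=g_y(\ell')\bar\pi'_y-1$ is a function of $\pi'$. Summing coordinates gives $\mathbb E|a^\top p'|\le C\varepsilon_n$. Lemma 1, applied given $\pi'$, yields $\mathbb E\|a\|_\infty\le16M\kappa C\varepsilon_n$. Therefore
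$$|\theta(\Lambda)-\theta|\le M\,\mathbb E\|p'-p\|_1\le M(1+16M\kappa)C\varepsilon_n.$$

*Part (d).* Write $\delta=\delta_n$. Let $W=(P,\zeta)$, where $P\sim U$ and $\zeta$ is independent and uniform on $[0,1)$. The base law has $p=P$ and $\pi_{zy}=1/2$. Call its mean $\theta_0$, and take $\hat v_{zy}=e_zP_y/2$, which is exact under this law.

For an integer $L$ and a vector $u=(u_0,\dots,u_{L-1})\in[0,1)^L$, define a sign $\xi(W)$. Set $\xi=1$ if the fractional part of $L\zeta+u_{\lfloor L\zeta\rfloor}$ is at most $1/2+P_M/4$, and $\xi=-1$ otherwise. The law of $(P,\xi)$ does not depend on $L$ or $u$, and $\mathbb E[\xi\mid P]=P_M/2$.

Put $w_y=1$ for $y<M$ and $w_M=1+\delta/2$. Define an alternative law by
$$p'_y=\frac{w_yP_y}{1+\delta P_M/2},\qquad \pi'_{zy}=\frac{1+\delta\xi}{2w_y},\qquad\text{so that}\qquad v'=\hat v\,\frac{1+\delta\xi}{1+\delta P_M/2}.$$
Then $\|v'-\hat v\|_1\le3\delta/4$. Given $\xi$, the density of $P$ is at most $3/2$. The map $P\mapsto p'$ is a diffeomorphism of $\Delta$ whose Jacobian tends to one uniformly as $\delta\downarrow0$. So for $\delta$ below a constant depending on $M$, the alternative satisfies the assumptions with $X=\xi$ and $\kappa=2$. Its mean $\theta_1$ does not depend on $L$ or $u$, and
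$$\theta_1-\theta_0=\mathbb E\,\frac{(\delta P_M/2)\{M-m(P)\}}{1+\delta P_M/2}\ge c_M\delta$$
for a sufficiently small $c_M>0$.

Now draw $u$ uniformly. Suppose the $n$ records fall in distinct cells $\lfloor L\zeta\rfloor$. Their signs are then conditionally independent with means $P_M/2$, so $v'$ averages to $\hat v$ for each record. The mixture of the alternative sample laws thus agrees with the base sample law on this event, which has probability at least $1-n^2/L$.

A valid interval therefore contains $\theta_1$ with base probability at least $1-\eta-n^2/L$. Let $L\to\infty$. The interval also contains $\theta_0$ with probability at least $1-\eta$, so it contains both points with probability at least $1-2\eta$. ∎

### B.2. Proof of Theorem 4

Expectations are taken over a fresh observation, with estimated functions held fixed. Define the seminorm $\|u\|^2=\mathbb E\{u(\ell)^\top\alpha\}^2$. We have $g_0^\top\alpha=1$ and $\theta=\mathbb E[g_0^\top D\alpha]$. Assumption 3(ii) gives $\mathbb E[u^\top D\alpha]=\mathbb E[(u^\top\alpha)(h_0^\top\alpha)]$ for bounded $u(\ell)$. Hence
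$$\mathbb E\phi_g^1(v)=\|g-g_0\|^2,\qquad \mathbb E\phi_h^2(v)-\mathbb E\phi^2_{h_0}(v)=\|h-h_0\|^2, \tag{10}$$
$$\big|\mathbb E\phi_{g,h}(v)-\theta\big|=\big|\mathbb E[\{(g-g_0)^\top\alpha\}\{(h_0-h)^\top\alpha\}]\big|\le\|g-g_0\|\,\|h-h_0\|. \tag{11}$$
All three families of functions have uniformly bounded derivatives up to order two on $[a_0,1]^{JM}$. Since $\mathbb E[V\mid W]=v$, Taylor's theorem gives, uniformly over these families,
$$|\mathbb E\psi_\phi-\mathbb E\phi(v)|\le C\delta_n^2. \tag{12}$$

We use two standard facts (van der Vaart and Wellner 1996, Theorems 2.7.1 and 2.14.2).

- A Hölder ball of order $t$ on a bounded convex set of dimension $d_0\ge1$ has sup-norm entropy $O(\varepsilon^{-d_0/t})$.
- For a uniformly bounded class with sup-norm entropy $O(\varepsilon^{-\beta})$ and $\beta<2$, the expected largest deviation of sample means from expectations is $O(n^{-1/2})$.

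Apply the first fact to the members of $\mathcal G$ and to their gradients. Since $s-1>d_0/2$, the class $\mathcal G$ has entropy $O(\varepsilon^{-\beta})$ in the $C^1$ norm for some $\beta\in(0,2)$. This also holds when $d_0=0$, where $\mathcal G$ is finite dimensional. Let $\mathbb P_n$ denote the average over the first half of the sample.

*Rate for $\hat g$.* The losses $\phi_g^1(\hat v)$ are nonnegative and bounded. For each $g$, Bernstein's inequality gives $\mathbb E\phi_g^1(\hat v)\le2\mathbb P_n\phi_g^1(\hat v)+Ct/n$ with probability at least $1-e^{-t}$. Take a union bound over an $\varepsilon$-net of $\mathcal G_+$. The square root of $\phi^1_g$ is Lipschitz in $g$, so with probability at least $1-e^{-t}$,
$$\mathbb E\phi_g^1(\hat v)\le C\big\{\mathbb P_n\phi_g^1(\hat v)+\varepsilon^2+(\varepsilon^{-\beta}+t)/n\big\}\quad\text{for all }g\in\mathcal G_+.$$
The residual $1-g^\top\alpha$ is uniformly Lipschitz in $v$, and it vanishes at $(g_0,v(W))$. Therefore
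$$\mathbb P_n\phi^1_{\hat g}(\hat v)\le\mathbb P_n\phi^1_{g_0}(\hat v)=O_p(\delta_n^2),\qquad \mathbb E\phi^1_{\hat g}(v)\le2\mathbb E\phi^1_{\hat g}(\hat v)+C\delta_n^2.$$
Choosing $\varepsilon=n^{-1/(2+\beta)}$ and using (10),
$$\|\hat g-g_0\|^2+\mathbb E\phi_{\hat g}^1(\hat v)=O_p\big(\delta_n^2+n^{-2/(2+\beta)}\big)=o_p(n^{-1/2}). \tag{13}$$

*Rate for $\hat h$.* The map $h\mapsto\psi_{\phi_h^2}$ is Lipschitz from the $C^1$ norm to the sup norm. The second standard fact and (12) give
$$\sup_{h\in\mathcal G}\big|\mathbb P_n\psi_{\phi_h^2}-\mathbb E\phi_h^2(v)\big|=O_p(n^{-1/2}).$$
By (10) and the definition of $\hat h$, we have $\|\hat h-h_0\|^2=O_p(n^{-1/2})$.

*Bias.* Let $\phi=\phi_{\hat g,\hat h}$. The two rates, (11), and (12) give $\mathbb E\psi_\phi-\theta=o_p(n^{-1/2})$.

*Variance.* Given $W$, the vector $V$ equals zero with probability at least $a_0$, and it equals each coordinate vector with probability at least $a_0$. Hence
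$$\operatorname{Var}\psi_\phi\ge a_0^2\,\mathbb E\|\nabla\phi(\hat v)\|_\infty^2.$$
The direction that increases $\alpha_y$ at unit rate, with $\ell$ and the other coordinates of $\alpha$ fixed, has unit norm $\|\cdot\|_1$. The derivative of $\phi$ in this direction is
$$\hat g_y\,(y-\hat h^\top\alpha)+\hat h_y\,(1-\hat g^\top\alpha).$$
For $y=1$ or $y=M$, the first term has absolute value at least $1/2$, because $\hat g_y\ge1$. Evaluated at $\hat v$, the second term has mean square $o_p(1)$ by (13). So $\operatorname{Var}\psi_\phi\ge a_0^2/8$ with probability tending to one.

*Conclusion.* Given the first half of the sample, $\hat\theta$ is an average of $n/2$ i.i.d. uniformly bounded variables. With probability tending to one, their variance is bounded away from zero, and $\hat\sigma^2-\operatorname{Var}\psi_\phi=O_p(n^{-1/2})$. The Berry–Esseen theorem and the bias bound give the stated limit. Boundedness of the scores gives $\hat\sigma=O_p(1)$. ∎
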